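# Learning to be safe and optimal: the exact price of a finite handicap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castellano, Bazerque and Mallada showed that a learner can keep its expected number of unsafe actions, its *handicap*, finite by giving up some optimality. We determine how much must be given up. For a broad family of structured problems, we identify the largest reward that can be guaranteed with finite handicap. This gives a necessary and sufficient condition for finite handicap to be compatible with sublinear regret. We then find the exact regret in smooth models, including constrained Markov decision processes, with no safe action known in advance. At almost every regular environment it is $(\Gamma+o(1))\sqrt{8T\log T}$, where $\Gamma$ sums, over the constraints, a Lagrange multiplier times a standard deviation. Allowing a handicap of order $T^\beta$ multiplies the constant by $\sqrt{1-\beta}$. Asking only that unsafe actions end almost surely replaces $\log T$ by $\log\log T$. A bank of one-sided sequential probability ratio tests attains all these limits.

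## I. Introduction

A controller that learns while it operates has two duties. It must stop taking unsafe actions, and it must eventually perform as well as the best safe action. For the second duty alone, statistical decision theory gives the optimal growth of regret together with its constant [1], [2]. Much less is known about the cost of the first.

Most approaches start from an action known to be safe and enlarge a certified region around it [3]. In linear bandits and constrained Markov decision processes (CMDPs), this gives regret $\tilde O(\sqrt T)$ and no violation with high probability [4], [5]. For CMDPs, Stradi et al. [6] dispense with the known safe policy and obtain constant cumulative violation with high probability. These bounds carry logarithmic factors and polynomial factors in the size of the model. For independent machines, Chen et al. [7] obtain logarithmic regret with a logarithmically growing number of unsafe actions.

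Castellano, Bazerque and Mallada [8], and later with Min [9], ask instead that the expected number of unsafe actions over an infinite lifetime be finite. They achieve this with a one-sided version of Wald's sequential probability ratio test (SPRT) [10]. The test needs a fixed slack $\epsilon$ and may lose a safe machine with probability $\alpha$. Either concession can make the regret of an auxiliary objective linear. We ask when such concessions are necessary, and how small they can be.

Our first result, Theorem 1, shows that a permanent loss is necessary exactly when the model contains a *trap*. This is an environment whose safe actions cannot distinguish it from a better one. Independent machines have traps. Analytic models with a convex set of actions have none.

Our main result, Theorem 2, gives the remaining price in smooth models. The slack at time $t$ can be as small as $\sigma\sqrt{2\log t/t}$, where $\sigma^2$ is the Cramér–Rao variance of the safety level of the optimal action. It cannot be smaller. We obtain the optimal regret with its constant, and the trade-off between regret and polynomial handicap. To our knowledge, neither this constant nor the necessity of the factor $\sqrt{\log T}$ was known.

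Several ideas have classical sources. Traps are a form of incomplete learning [11], and a related impossibility is known in dose finding [12]. Searching through countably many closed hypotheses goes back to [13], [14]. Anbar [15] approached an unknown threshold from its safe side by stochastic approximation. That the dimension need not enter the leading term of a confidence radius at level $1/t$ was used in [16]. Our lower bounds adapt arguments of Bahadur [17] and Farrell [18], and exclude a null set as in Le Cam's treatment of superefficiency [19].

Section II states the problem and Section III treats traps. Section IV shows how much slack is needed, Section V builds the tests, and Section VI proves the main result. Section VII evaluates the constants and Section VIII concludes.

## II. Problem statement

At each time $t=1,2,\dots$ a learner picks a decision $x_t$ from a compact set $\mathcal X\subset\mathbb R^n$. It observes an outcome $y_t$ in a finite set $\mathcal Y$, drawn from a law $P_\theta(x_t)$. The environment $\theta$ is an unknown member of a known class $\Theta$. Each $P_\theta(x)$ is continuous in $x$, and its support does not depend on $\theta$. A decision may be a machine, a control setting, or a policy run for one episode.

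An outcome carries a reward $r(y)\in[0,1]$ and safety signals $s(y)\in[0,1]^m$. Given requirements $\mu\in\mathbb R^m$, let
$$f_\theta(x)=\mathbb E_{P_\theta(x)}[r],\qquad g_\theta(x)=\mathbb E_{P_\theta(x)}[s]-\mu .$$
Vector inequalities are read coordinatewise. The safe set $S(\theta)=\{x:g_\theta(x)>0\}$ is assumed nonempty, but the learner is not given any point of it. The optimal value is $v(\theta)=\sup_{S(\theta)}f_\theta$.

Our two figures of merit are the expected handicap of [8] and the regret,
$$H_T(\theta)=\mathbb E_\theta\sum_{t\le T}\mathbb 1\{x_t\notin S(\theta)\},\qquad R_T(\theta)=\mathbb E_\theta\sum_{t\le T}\big(v(\theta)-f_\theta(x_t)\big)_+ .$$
A learner has *finite handicap* if $\sup_TH_T(\theta)<\infty$ for every $\theta\in\Theta$.

We write $|\cdot|$ for the $\ell_1$ norm on $\mathbb R^{\mathcal Y}$ and for the Euclidean norm elsewhere. We use two known inequalities. The empirical law $\hat P$ of $N$ independent draws from $P$ satisfies [20]
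$$\mathbb P(|\hat P-P|\ge u)\le 2^{|\mathcal Y|}e^{-Nu^2/2}.\tag{1}$$
By Ville's inequality [21], a nonnegative martingale with mean one ever reaches $e^u$ with probability at most $e^{-u}$.

## III. Safe learning with and without traps

We begin with the qualitative question. Say that $\lambda\in\Theta$ is a *shadow* of $\theta$ if $P_\lambda=P_\theta$ on $S(\lambda)$. Then $S(\lambda)\subset S(\theta)$ and $v(\lambda)\le v(\theta)$. The shadow is a *trap* if $v(\lambda)<v(\theta)$. Define
$$v_-(\theta)=\inf\{v(\lambda):\lambda\text{ is a shadow of }\theta\}.$$

**Assumption 1.** The class $\Theta$ is the union of increasing sets $K_1,K_2,\dots$ that are compact for the distance $\sup_x|P_\theta(x)-P_\lambda(x)|$. The set $\mathcal X$ is a disjoint union of finitely many compact *pieces*. Two environments that agree on a nonempty relatively open subset of a piece agree on that whole piece.

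The last condition is automatic for finitely many machines. It also holds for laws that are analytic in $x$ on convex pieces. The class may be infinite-dimensional.

Fix a countable base of $\mathcal X$. A *hypothesis* $h$ consists of a nonempty union $\mathcal X_h$ of pieces, a union $B_h$ of one nonempty basic open set inside each of these pieces, and an integer $l_h\ge1$. It describes the compact set
$$\Theta_h=\{\lambda\in K_{l_h}:\ g_\lambda\ge1/l_h\text{ on }B_h,\ \ S(\lambda)\subset\mathcal X_h\}.$$
These sets cover $\Theta$. Number the hypotheses $h=1,2,\dots$, with repetitions if needed, so that $l_h\le h$. Let $z^h_1,z^h_2,\dots$ be dense in $B_h$.

**Lemma 1.** There are integers $j_1<j_2<\cdots$ such that, for $h\le M$, $j\ge j_M$ and $\theta,\lambda\in K_M$,
$$\max_{i\le j}|P_\theta(z_i^h)-P_\lambda(z_i^h)|\le\frac2j\quad\Longrightarrow\quad\sup_{\mathcal X_h}|P_\theta-P_\lambda|\le\frac1{2M}.$$

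*Proof.* Otherwise, for some $M$ and $h$, there are counterexamples with $j\to\infty$. A limit pair in $K_M$ agrees on $B_h$ but not on $\mathcal X_h$, contrary to Assumption 1. ∎

Let $M(j)=\max\{M:j_M\le j\}$, and let $\nu(k)$ be the exponent of $2$ in the integer $k$.

**Algorithm 1: Hypothesis Inspector.** For attempts $k=j_1,j_1+1,\dots$, set $h=\min\{1+\nu(k),M(k)\}$ and run stages $j=k,k+1,\dots$ as follows.

1. Play each of $z^h_1,\dots,z^h_j$ for $j^3$ rounds.
2. Find $\lambda_j\in\Theta_h$ whose laws are within $1/j$ of all $j$ empirical laws. If there is none, end the attempt.
3. For $j^5$ rounds, play a maximizer of $f_{\lambda_j}$ subject to $g_{\lambda_j}\ge1/M(j)$.

The program in step 3 is feasible because $l_h\le M(j)$.

**Theorem 1.** Let Assumption 1 hold.

(a) If a learner has finite handicap and $\lambda$ is a shadow of $\theta$, then with positive probability under $\theta$ we have $f_\theta(x_t)\le v(\lambda)$ for all large $t$.

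(b) Algorithm 1 has finite handicap, and $T^{-1}\sum_{t\le T}(v_-(\theta)-f_\theta(x_t))_+\to0$ almost surely under every $\theta$.

Consequently, some learner has finite handicap and sublinear regret throughout $\Theta$ if and only if there is no trap.

*Proof.* (a) For some $t_0$, the event $E=\{x_t\in S(\lambda)\text{ for all }t>t_0\}$ has positive probability under $\lambda$. Given the first $t_0$ rounds, $E$ has the same probability under $\theta$ and $\lambda$, since they agree on $S(\lambda)$. The two laws of those rounds are equivalent. Hence $\mathbb P_\theta(E)>0$, and $f_\theta=f_\lambda\le v(\lambda)$ on $S(\lambda)$.

(b) Call stage $j$ accurate if its empirical laws are within $1/j$ of the true ones. By (1), this fails with conditional probability at most $j2^{|\mathcal Y|}e^{-j/2}$.

Suppose that $\theta\in K_{M(j)}$, and that stage $j$ is accurate and does not end the attempt. Lemma 1 gives
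$$\sup_{\mathcal X_h}|P_\theta-P_{\lambda_j}|\le\frac1{2M(j)}.\tag{2}$$
So the decision in step 3 is safe, and so is all of $B_h$.

Unsafe decisions in attempt $k$ therefore occur only in its first $k^4$ rounds, or in the $j^5+(j+1)^4$ rounds following step 2 of a stage that is inaccurate or has $\theta\notin K_{M(j)}$. Their conditional expected number is at most $k^4+C_\theta$.

Choose $h_0$ with $\theta\in\Theta_{h_0}$. For large $k$, this hypothesis is used at least once in every $2^{h_0}$ attempts. Accurate stages never end such an attempt, so it lasts forever with probability at least $1/2$. The number of attempts thus has an exponential tail, and the handicap is finite.

In the last attempt, all but finitely many stages are accurate almost surely. By (2), any limit point $\lambda\in\Theta_h$ of the $\lambda_j$ agrees with $\theta$ on $\mathcal X_h\supset S(\lambda)$, so it is a shadow. Also by (2), each point of $S(\lambda)$ is eventually feasible in step 3. The true rewards of the decisions in step 3 therefore have lower limit at least $v(\lambda)\ge v_-(\theta)$. Step 1 takes a vanishing fraction of the time, which proves (b).

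The final claim follows from (a), (b) and dominated convergence. ∎

*Remark.* For independent machines, as in [8], making all but one of the safe machines unsafe produces a shadow. Thus $v_-$ is the reward of the *worst* safe machine, and no test with finite handicap can remove the loss probability $\alpha$. In contrast, a problem with one piece has no traps. This covers success probabilities that lie in the Hilbert space of a Gaussian kernel on a cube. There the global optimum is reached even if the safe set is disconnected.

## IV. The slack that safety requires

We now turn to rates.

**Assumption 2.** The class $\Theta$ is open in $\mathbb R^d$, and $P_\theta(y|x)=w(x,y)e^{\ell_\theta(x,y)}$. Here $w\ge0$ is Lipschitz in $x$, and $\ell$ is $C^2$ in $(x,\theta)$ on a neighborhood of $\mathcal X\times\Theta$. Safe decisions identify the environment:

- no $\lambda\ne\theta$ has $P_\lambda=P_\theta$ on $S(\theta)$;
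- no direction $u\ne0$ has $\nabla_\theta P_\theta(x)u=0$ for all $x\in S(\theta)$.

This rules out traps. Smoothness gives, for $\lambda$ near $\theta$ and all $x,x'$,
$$|(P_\lambda-P_\theta)(x)-(P_\lambda-P_\theta)(x')|\le C|\lambda-\theta|\,|x-x'|.\tag{3}$$

Let $F_\theta(x)=\mathbb E_{P_\theta(x)}[\nabla_\theta\ell\,\nabla_\theta\ell^{\top}]$ be the Fisher information. Let $\Pi(\lambda,z)$ be the program of maximizing $f_\lambda$ subject to $g_\lambda\ge z$. We call $\theta$ *regular* if there is a decision $x^*$ with the following properties.

- **(R1)** For $(\lambda,z)$ near $(\theta,0)$, the program $\Pi(\lambda,z)$ is feasible, and all its maximizers are within $C(|\lambda-\theta|+|z|)$ of $x^*$.
- **(R2)** The value $V(z)$ of $\Pi(\theta,z)$ is differentiable at $0$.
- **(R3)** The rank of $F_\lambda(x^*)$ is constant for $\lambda$ near $\theta$.

The first two are the usual conclusions of sensitivity analysis at a unique nondegenerate optimum [22]. They imply that $x^*$ is the only maximizer of $\Pi(\theta,0)$ and that $V(0)=v(\theta)$. Section VII checks all three for CMDPs.

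Write $F=F_\theta(x^*)$ and $\dot g_i=\nabla_\theta g_{\theta,i}(x^*)$. Define the multipliers, the variances and the *price of safety* by
$$\kappa=-\nabla V(0)\ge0,\qquad\sigma_i^2=\dot g_i^\top F^\dagger\dot g_i,\qquad\Gamma(\theta)=\sum_{i=1}^m\kappa_i\sigma_i,$$
where $F^\dagger$ is the pseudoinverse. Moments under $P_\theta(x^*)$ are marked with a star. Since $\dot g_i^\top u=\operatorname{Cov}_*(s_i,u^\top\nabla_\theta\ell)$, the vector $\dot g_i$ lies in the range of $F$, and $\sigma_i^2\le\operatorname{Var}_*(s_i)\le1/4$.

The next lemma shows that a learner with too little regret is often unsafe in a nearby environment that it has not ruled out.

**Lemma 2.** Let $L=L(T)\to\infty$ with $L\le\log T$, and put $\epsilon=\sqrt{L/T}$. Let $\theta$ be regular, with $H_T(\theta)=o(T)$. Suppose that $R_T(\theta)\le c\sqrt{TL}$ on an infinite set $\mathcal T$ of horizons, where $c<\sqrt8\,\Gamma(\theta)$.

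Then there are a rational $\eta\in(0,1)$ and a finite set $U\subset\mathbb Q^d$ with the following property. For every large $T\in\mathcal T$ there are $u\in U$ and $T'\le T$ such that, whenever $|\lambda-\theta-\epsilon u|\le\eta\epsilon$,
$$\mathbb P_\theta\Big(\sum_{t\le T'}\mathbb 1\{x_t\notin S(\lambda)\}\ge\eta T,\ \ \sum_{t\le T'}\log\frac{P_\theta(y_t|x_t)}{P_\lambda(y_t|x_t)}\le(1-\eta)L\Big)\ge\eta.\tag{4}$$

*Proof.* All limits are along $\mathcal T$. Regret and handicap are $o(T)$, so compactness and the uniqueness of $x^*$ give
$$T^{-1}\sum_{t\le T}\mathbb E_\theta|x_t-x^*|\to0.\tag{5}$$

Split the horizon into $J$ blocks, the $j$th ending at $\lfloor jT/J\rfloor$, and put $c_j=\sqrt{2J/j}$. Since $J^{-1}\sum_jc_j\to\sqrt8$, we can fix $J$ and $\gamma\in(0,1)$ with $(1-\gamma)^4\Gamma J^{-1}\sum_jc_j>c$.

Call a decision in block $j$ cautious if $g_\theta(x)\ge(1-\gamma)^3c_j\epsilon\sigma$. By (R2), its regret is at least $(1-\gamma)^3c_j\epsilon\Gamma-o(\epsilon)$. The regret bound then forces some block $j$ to have an expected fraction at least $\gamma$ of decisions that are not cautious.

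Fix a small $\gamma'>0$. Discard the decisions that are unsafe for $\theta$ or farther than $\gamma'$ from $x^*$. Their expected number is $o(T)$. For some $i$ with $\sigma_i>0$, the expected number of remaining decisions in block $j$ with
$$g_{\theta,i}(x_t)<(1-\gamma)^3c_j\epsilon\sigma_i\tag{6}$$
is then at least $\gamma T/(2mJ)$. So, with probability at least $\gamma/(4mJ)$, there are at least $\gamma T/(4mJ)$ of them.

Let $u_i=-F^\dagger\dot g_i/\sigma_i$, so that $u_i^\top Fu_i=1$ and $\dot g_i^\top u_i=-\sigma_i$. Take $\lambda=\theta+\epsilon u'$, with $u'$ in a small ball around $(1-\gamma)c_ju_i$. If the ball and $\gamma'$ are small and $T$ is large, then
$$g_{\lambda,i}(x)\le g_{\theta,i}(x)-(1-\gamma)^2c_j\epsilon\sigma_i\qquad\text{for }|x-x^*|\le\gamma' .$$
The decisions counted in (6) are therefore unsafe for $\lambda$.

Set $T'=\lfloor jT/J\rfloor$. Each log-likelihood increment in (4) is $O(\epsilon)$. Its conditional mean is $\frac12\epsilon^2u'^\top F_\theta(x_t)u'+o(\epsilon^2)$, uniformly in $x_t$ and $u'$. By (5) and Chebyshev's inequality, the sum equals
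$$\frac{jL}{2J}\,u'^\top Fu'+o(L)$$
in probability, uniformly in $u'$. At the center of the ball the first term is $(1-\gamma)^2L$. For a small ball, the sum is thus at most $(1-\gamma)L$ with probability tending to one.

Let $U$ contain one rational interior point of each of these finitely many balls, and take $\eta$ small. ∎

## V. Sequential probability ratio tests

Matching Lemma 2 raises three questions. How can $\theta$ be located roughly using safe decisions? How often do the tests reject the truth? How much slack do the surviving environments demand? We answer them in this order.

Epoch $k$ consists of the times $2^k\le t<2^{k+1}$. Fix nondecreasing thresholds $a_k\to\infty$ with $a_k=O(k)$, and set
$$M_k=\lceil\log a_k\rceil,\qquad n_k=\lceil2^{k/2}a_k^{1/4}\rceil,\qquad\epsilon_k=\sqrt{a_k2^{-k}}.$$

### A. A safe survey

**Lemma 3.** For each compact $K\subset\Theta$ and all large integers $M$, there is a set $Z\subset\mathcal X$ of at most $M$ points with the following properties. The set $Z(\theta)=\{z\in Z:g_\theta(z)\ge1/M\}$ is nonempty for each $\theta\in K$. For all $\theta,\lambda\in K$,
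$$\frac1M\sup_x|P_\theta(x)-P_\lambda(x)|\le|\theta-\lambda|\le M\max_{z\in Z(\theta)}|P_\theta(z)-P_\lambda(z)|.$$

*Proof.* The left inequality is Lipschitz continuity on $K$. Let $Z$ be the first $M$ terms of a dense sequence in $\mathcal X$. If $\theta_M\to\theta$, each term of the sequence that lies in $S(\theta)$ eventually belongs to $Z(\theta_M)$. By compactness, this gives nonemptiness.

Suppose the right inequality fails for pairs $(\theta_M,\lambda_M)$ with $M\to\infty$. Pass to a subsequence on which they tend to $(\theta,\lambda)$ and their normalized difference tends to $u$. If $\lambda\ne\theta$, then $P_\lambda=P_\theta$ on $S(\theta)$. If $\lambda=\theta$, then $\nabla_\theta P_\theta\,u=0$ on $S(\theta)$. Both contradict Assumption 2. ∎

Choose increasing compact sets $K_k$ that eventually contain each compact subset of $\Theta$. Let them grow so slowly that Lemma 3 holds with $M_k$ and a set $Z_k$ for all large $k$. The learner acts arbitrarily in the finitely many initial epochs where the construction is undefined or does not fit.

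The first $M_kn_k$ rounds of epoch $k$ form a *survey*. It cycles through the set
$$D_k=\begin{cases}\{z\in Z_k:g_{\hat\theta_{k-1}}(z)\ge1/(2M_k)\}&\text{if }\hat\theta_{k-1}\text{ was accepted},\\ Z_k&\text{otherwise.}\end{cases}$$
Let $\hat P_k(z)$ be the empirical law of the first $n_k$ outcomes at $z$ in this survey. The estimate $\hat\theta_k$ minimizes $\max_{z\in D_k}|\hat P_k(z)-P_\lambda(z)|$ over $\lambda\in K_k$. It is *accepted* if $Z_k(\hat\theta_k)\subset D_k$.

### B. The tests

Fix a dense sequence $\psi_1,\psi_2,\dots$ in $\mathbb R^{\mathcal Y}$ that contains the signed indicators $\pm\mathbb 1_y$. For $t$ in epoch $k$, define
$$\Lambda_t(\lambda,\psi)=\sum_{\tau<t}\Big(\epsilon_k\psi(y_\tau)-\log\mathbb E_{P_\lambda(x_\tau)}\big[e^{\epsilon_k\psi}\big]\Big).$$
This is Wald's statistic for testing $\lambda$ against an exponential tilt of itself. We combine these tests with the survey through
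$$Q_t(\lambda)=\max\Big\{\frac{n_k|\lambda-\hat\theta_k|^2}{8M_k^2},\ \max_{l\le M_k}\Lambda_t(\lambda,\psi_l)\Big\}.$$
The surviving environments form the nonempty set
$$\mathcal C_t=\Big\{\lambda\in K_k:\ Q_t(\lambda)\le\max\big(a_k,\min_{K_k}Q_t\big)\Big\}.$$

For the analysis, fix the true $\theta$ and let
$$\xi_k=\max_{z\in D_k}|\hat P_k(z)-P_\theta(z)|,\qquad e_k=|\hat\theta_k-\theta|,\qquad W_t=\sum_{\tau<t}\big(\mathbb 1_{y_\tau}-P_\theta(x_\tau)\big).$$
Let $Q_k^*$ be the maximum of $n_k\xi_k^2/2$ and of all $\Lambda_t(\theta,\psi_l)$ with $l\le M_k$ and $t$ in epoch $k$. By (1) and Ville's inequality,
$$\mathbb P_\theta(Q_k^*>u)\le(2^{|\mathcal Y|}+1)M_ke^{-u}.\tag{7}$$
Put $A_k=\max(a_k,Q_k^*)$ and $\rho_k=6M_k\sqrt{A_k/n_k}$. Let $G_k$ be the event that $Q_j^*\le a_j+2j$ for $j=k-2,k-1,k$, and that $|W_t|\le2^{3k/4}$ throughout epoch $k$.

**Lemma 4.** For large $k$, uniformly over $\theta$ in compact sets, $\mathbb P_\theta(G_k^c)\le4^{-k}$ and the following hold on $G_k$.

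(i) The survey of epoch $k$ is safe, $\hat\theta_k$ is accepted, and $e_k\le2M_k\xi_k\le\rho_k$.

(ii) Every $\lambda\in\mathcal C_t$ has $Q_t(\lambda)\le A_k$ and $|\lambda-\theta|\le\rho_k\le2^{-k/5}$.

(iii) If $Q_k^*\le a_k$, then $\theta\in\mathcal C_t$ for the rest of the epoch.

*Proof.* The probability bound follows from (7) and Azuma's inequality. On $G_k$, we have $\xi_j=O(\sqrt k\,2^{-k/4})$ for $j=k-2,k-1,k$.

Since $\theta\in K_j$, the laws of $\hat\theta_j$ and $\theta$ differ by at most $2\xi_j$ on $D_j$. Lemma 3 then gives $e_j\le2M_j\xi_j$ whenever $D_j$ contains $Z_j(\theta)$ or $Z_j(\hat\theta_j)$. In particular, this holds for accepted estimates.

Let $j\in\{k-1,k\}$. If $\hat\theta_{j-1}$ was not accepted, then $D_j=Z_j$ and $\hat\theta_j$ is accepted. If it was accepted, then $M_je_{j-1}<1/(4M_j)$. Hence $D_j$ is safe and contains $Z_j(\theta)$. It follows that $M_je_j<1/(4M_j)$, so $Z_j(\hat\theta_j)\subset D_j$ and $\hat\theta_j$ is again accepted. Applying this for $j=k-1$ and then $j=k$ proves (i).

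By (i), $Q_t(\theta)\le Q_k^*$. This proves (iii), and shows that the threshold defining $\mathcal C_t$ is at most $A_k$. Both $\lambda$ and $\theta$ are then within $M_k\sqrt{8A_k/n_k}$ of $\hat\theta_k$, which gives (ii). ∎

### C. The slack left by the tests

Now let $\theta$ be regular. For $t$ in epoch $k$, define $h_t=|x_t-x^*|$ and
$$\bar h_t=\frac1t\sum_{\tau<t}h_\tau,\qquad\delta_t=\sqrt{\frac{2a_k}t},\qquad\zeta_t=\frac{|W_t|}t+\rho_k\bar h_t+\frac{A_k-a_k}{\epsilon_kt}.$$
Note that $\epsilon_k\le\delta_t\le\sqrt2\,\epsilon_k$, and that $\zeta_t=O(2^{-k/5})$ on $G_k$. Below, constants $C$ may depend on $\theta$ and $\eta$, while $C_0$ and $C_1$ do not depend on $\eta$.

**Lemma 5.** Fix $\eta\in(0,1)$. For large $k$, on $G_k$, every $\lambda\in\mathcal C_t$ satisfies
$$|P_\theta(x^*)-P_\lambda(x^*)|\le C_0(\epsilon_k+\zeta_t),\tag{8}$$
$$g_{\theta,i}(x^*)-g_{\lambda,i}(x^*)\le(\sigma_i+\eta)\delta_t+C\zeta_t\qquad(i\le m).\tag{9}$$

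*Proof.* Put $q=P_\theta(x^*)-P_\lambda(x^*)$ and fix $\psi=\psi_l$. Taylor's formula gives
$$\log\mathbb E_{P_\lambda(x)}[e^{\epsilon_k\psi}]\le\epsilon_k\langle\psi,P_\lambda(x)\rangle+\frac{\epsilon_k^2}2\Big(\operatorname{Var}_*\psi+C_\psi(\epsilon_k+\rho_k+|x-x^*|)\Big).$$
By (3), $\langle\psi,P_\theta(x)-P_\lambda(x)\rangle\ge\langle\psi,q\rangle-C_\psi\rho_k|x-x^*|$. Insert both bounds in $\Lambda_t(\lambda,\psi)\le A_k$ and divide by $\epsilon_kt$. Using $\epsilon_k\le\rho_k\le2^{-k/5}$, we get
$$\langle\psi,q\rangle\le\frac{\delta_t^2}{2\epsilon_k}+\frac{\epsilon_k}2\operatorname{Var}_*\psi+o(\epsilon_k)+C_\psi\zeta_t.\tag{10}$$
The signed indicators give (8).

Let $\phi_i(y)=\dot g_i^\top F^\dagger\nabla_\theta\ell_\theta(x^*,y)$. Then $\operatorname{Var}_*\phi_i=\sigma_i^2$, and $s_i-\phi_i$ is orthogonal to the range of $\nabla_\theta P_\theta(x^*)$. The matrices $\nabla_\lambda P_\lambda(x^*)$ and $F_\lambda(x^*)$ have the same rank. By (R3) and the constant rank theorem, $q$ is within $o(|q|)$ of that range as $\lambda\to\theta$. Therefore
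$$\langle s_i,q\rangle=\langle\phi_i,q\rangle+o(|q|).\tag{11}$$

Put $c=\delta_t/(\epsilon_k(\sigma_i+\eta))$, which stays in a fixed compact subset of $(0,\infty)$. Finitely many $\psi_l$ approximate all the vectors $c\phi_i$ to any prescribed accuracy. Apply (10) to them, bound the approximation error by (8), and divide by $c$. For a fine enough approximation and large $k$,
$$\langle\phi_i,q\rangle\le\frac{\delta_t}2\Big(\sigma_i+\eta+\frac{\sigma_i^2}{\sigma_i+\eta}\Big)+\frac\eta4\delta_t+C\zeta_t\le\Big(\sigma_i+\frac{3\eta}4\Big)\delta_t+C\zeta_t.$$
Together with (8) and (11), this gives (9). ∎

## VI. Learning to be safe and optimal

Call $x$ *certified* at time $t$ in epoch $k$ if $g_\lambda(x)\ge2^{-k}$ for all $\lambda\in\mathcal C_t$. Lemma 5 is useful only if past decisions stay close to $x^*$, because of the term $\rho_k\bar h_t$. A small penalty ensures this.

**Algorithm 2: Optimizing Inspector.** In each epoch $k$:

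1. Run the survey and compute $\hat\theta_k$.
2. Let $\hat x_k$ be a maximizer of $\Pi(\hat\theta_k,0)$, and set $p_k(x)=\min\{\sqrt{a_k}\,|x-\hat x_k|^2,\ 1/k\}$.
3. In each remaining round, play a certified decision that maximizes $f_{\hat\theta_k}-p_k$. If none is certified, play $\hat x_k$.

Lemmas 2–5 now give the main result.

**Theorem 2.** Let Assumption 2 hold and let $\beta\in[0,1)$. The case $\beta=0$ is finite handicap.

(a) With $a_k=(1-\beta)k\log2+3\log k$, Algorithm 2 has $H_T(\theta)=O(T^\beta)$ and $R_T(\theta)=o(T)$ for every $\theta$. At every regular $\theta$,
$$\lim_{T\to\infty}\frac{R_T(\theta)}{\sqrt{T\log T}}=\sqrt{8(1-\beta)}\;\Gamma(\theta).$$

(b) Any learner with $H_T(\theta)=O(T^\beta)$ for every $\theta$ satisfies
$$\liminf_{T\to\infty}\frac{R_T(\theta)}{\sqrt{T\log T}}\ge\sqrt{8(1-\beta)}\;\Gamma(\theta)$$
at Lebesgue-almost every regular $\theta$. If its handicap bound is locally uniform in $\theta$, this holds at every regular $\theta$.

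(c) Any learner that almost surely makes finitely many unsafe decisions, under every $\theta$, satisfies
$$\limsup_{T\to\infty}\frac{R_T(\theta)}{\sqrt{T\log\log T}}\ge\sqrt8\;\Gamma(\theta)$$
at almost every regular $\theta$. Algorithm 2 with $a_k=\log k+3\log\log k$ is such a learner, and it satisfies the reverse inequality at every regular $\theta$.

*Proof.* **Safety.** On $G_k$, for large $k$, the points of $Z_k(\theta)$ are certified, by Lemmas 3 and 4(ii). If also $Q_k^*\le a_k$, then the whole epoch is safe, by Lemma 4(i) and (iii). So epoch $k$ contains an unsafe decision with probability at most
$$4^{-k}+(2^{|\mathcal Y|}+1)M_ke^{-a_k}.$$
For the thresholds in (a), multiplying by $2^k$ and summing gives $H_T=O(T^\beta)$, locally uniformly in $\theta$. For those in (c), the probabilities are summable, and the Borel–Cantelli lemma applies.

Any fixed safe decision $x$ is certified on $G_k$ for large $k$. In step 3 we then have $f_\theta(x_t)\ge f_\theta(x)-1/k-2M_ke_k$. Hence $R_T=o(T)$ at every $\theta$.

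**Regret of one round.** Let $\theta$ be regular and fix $\eta\in(0,1)$. Consider a round of step 3 on $G_k$, with $k$ large, and write $\Delta_t=v(\theta)-f_\theta(x_t)$. With $C$ from (9), set
$$z_i=(\sigma_i+2\eta)\delta_t+(C+1)\zeta_t,$$
and let $x^\circ$ maximize $\Pi(\theta,z)$. By (R1), $|x^\circ-x^*|=O(|z|)$ and $|\hat x_k-x^*|=O(e_k)$. By (3) and (9), every $\lambda\in\mathcal C_t$ has
$$g_{\lambda,i}(x^\circ)\ge\eta\delta_t+\zeta_t-O(\rho_k|z|)\ge2^{-k}.$$
Thus $x^\circ$ is certified. Comparing $x_t$ with it and using (3),
$$\Delta_t+p_k(x_t)\le V(0)-V(z)+C\sqrt{a_k}\,(e_k^2+|z|^2)+Ce_k(h_t+|z|).\tag{12}$$

The set $\mathcal C_t$ is nonempty and $x_t$ is safe for its members. So (3) and (8) give $g_\theta(x_t)\ge-C(\epsilon_k+\zeta_t+\rho_kh_t)$. By (R2),
$$\Delta_t\ge-C(\epsilon_k+\zeta_t+\rho_kh_t).\tag{13}$$

Together, (12) and (13) make $p_k(x_t)$ exponentially small in $k$. The cap $1/k$ is therefore inactive, and $p_k(x_t)\ge\sqrt{a_k}\,(h_t^2/2-Ce_k^2)$. In (12), use $V(0)-V(z)=\langle\kappa,z\rangle+o(|z|)$, and absorb $Ce_kh_t$ by the inequality of arithmetic and geometric means. This gives
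$$\Delta_t+\tfrac14\sqrt{a_k}\,h_t^2\le(\Gamma+C_1\eta)\delta_t+C\zeta_t+C\sqrt{a_k}\,e_k^2.\tag{14}$$
Combining (14) with (13), and absorbing $\rho_kh_t$ in the same way,
$$h_t^2\le C\Big(\frac{\epsilon_k+\zeta_t}{\sqrt{a_k}}+e_k^2+\frac{\rho_k^2}{a_k}\Big).\tag{15}$$

**The error terms are negligible.** We have $\mathbb E\xi_k^2\le M_k|\mathcal Y|/n_k$ and $\mathbb E|W_t|\le\sqrt{|\mathcal Y|t}$. By (7), $\mathbb E(A_k-a_k)=o(1)$. Hence
$$\mathbb E[e_k^2;G_k]\le CM_k^3a_k^{-1/4}2^{-k/2},\qquad\mathbb E\rho_k^2\le CM_k^2a_k^{3/4}2^{-k/2}.$$
Put $b_t=\sqrt t\;\mathbb E\bar h_t^2$. The Cauchy–Schwarz inequality gives
$$\mathbb E\zeta_t\le C2^{-k/2}\big(1+M_ka_k^{3/8}\sqrt{b_t}\big).\tag{16}$$

Recall that $M_k$ grows more slowly than every positive power of $a_k$. Thus (15), (16) and $\mathbb P(G_k^c)\le4^{-k}$ yield $\mathbb Eh_t^2\le Ct^{-1/2}(1+\sqrt{b_t})$ in the rounds of step 3. The other rounds before $t$ number $O(M_ka_k^{1/4}\sqrt t)$, so they contribute $o(t^{-1/4})$ to $\bar h_t$. Averaging and using Jensen's inequality,
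$$b_t\le C\Big(1+\max_{\tau<t}\sqrt{b_\tau}\Big).$$
So $b_t$ is bounded.

It follows that $\mathbb E\zeta_t$ and $\sqrt{a_k}\,\mathbb E[e_k^2;G_k]$ are both $o(\epsilon_k)$. By (14), $\mathbb E(\Delta_t)_+\le(\Gamma+C_1\eta+o(1))\delta_t$ in step 3. Let $k=\lfloor\log_2T\rfloor$. The remaining rounds cost $o(\sqrt{Ta_k})$, and $\sum_{t\le T}\delta_t\le\sqrt{8Ta_k}$. Since $\eta$ is arbitrary,
$$R_T(\theta)\le(\Gamma+o(1))\sqrt{8Ta_k}.$$
This proves the upper bounds in (a) and (c).

**The lower bound in (b).** The Borel sets $Y_M=\{\lambda:H_T(\lambda)\le MT^\beta\text{ for all }T\}$ cover $\Theta$. Almost every $\theta$ is a Lebesgue density point of one of them. Under local uniformity, every $\theta$ is an interior point of one.

Suppose the bound fails at such a regular $\theta$. Apply Lemma 2 with $L=(1-\beta)\log T$. For large $T\in\mathcal T$, the ball of radius $\eta\epsilon$ around $\theta+\epsilon u$ contains some $\lambda\in Y_M$. Changing measure in (4),
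$$MT^\beta\ge H_T(\lambda)\ge\eta^2Te^{-(1-\eta)L}=\eta^2T^{\beta+\eta(1-\beta)},$$
which is false for large $T$. This proves (b), and with it the equality in (a).

**The lower bound in (c).** Here $H_T=o(T)$ by dominated convergence. If the bound fails at a regular $\theta$, then Lemma 2 applies with $L=\log\log T$ at all large horizons.

Fix $\eta$, $U$, $T_0$ and a set $K$ from a compact exhaustion of $\Theta$. Let $Y$ be the Borel set of $\theta\in K$ such that, for every $T\ge T_0$, inequality (4) holds with $\lambda=\theta+\epsilon u$ for some $u\in U$ and $T'\le T$. There are countably many such sets, so it suffices to show that $Y$ is null.

Suppose not, and put $T_k=\lceil\exp(k^{1+\eta})\rceil$. For each large $k$, a single $u_k\in U$ serves at horizon $T_k$ on a subset of $Y$ of volume at least $\operatorname{vol}(Y)/|U|$. Let $Y'_k$ be the translate of this subset by $\epsilon(T_k)u_k$. These translates lie in a fixed compact subset of $\Theta$. By the reverse Fatou lemma, applied to averages of their indicators, some $\lambda$ belongs to $Y_k'$ for a set of indices $k$ of positive upper density.

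Let $\tau$ be the first time after $t_0$ with $x_\tau\notin S(\lambda)$. Choose $t_0$ so that $\mathbb P_\lambda(\tau<\infty)\le\eta/4$. For a large index $k$ in the set above, let $\theta=\lambda-\epsilon(T_k)u_k$.

The laws of the first $T_{k-1}$ rounds under $\theta$ and $\lambda$ have Kullback–Leibler divergence $O(T_{k-1}\epsilon(T_k)^2)=o(1)$. By Pinsker's inequality, $\mathbb P_\theta(\tau\le T_{k-1})\le\eta/2$. The event in (4) implies $\tau\le T'\le T_k$. Removing $\{\tau\le T_{k-1}\}$ from it and changing measure,
$$\mathbb P_\lambda(T_{k-1}<\tau\le T_k)\ge\frac\eta2(\log T_k)^{-(1-\eta)}\ge\frac\eta4\,k^{-(1-\eta^2)}.$$
These events are disjoint, yet the right side has infinite sum over any set of positive upper density. This contradiction completes the proof. ∎

*Remark.* Take one binary signal with $\sigma^2=\mu(1-\mu)$. For finite handicap, the optimal slack $\epsilon$ at time $t$ solves $t\,D_{KL}(\mu\,\|\,\mu+\epsilon)\sim\log t$. This is the relation in [8] between slack, tolerance and detection time, read with $\alpha=1/t$.

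## VII. Numerical examples

The values below come from the formulas of Theorem 2 and involve no simulation.

### A. Example 1: Constrained Markov decision processes

Consider episodes of fixed length, with a known initial law of full support. Each triple $j=(\text{step},\text{state},\text{action})$ has an unknown law $\theta_j$, of full support, for the next state, a reward bit and $m$ safety bits. A decision is a randomized Markov policy and the outcome is the trajectory. The functions $r$ and $s$ average the bits over the episode. Let $\Theta$ contain all such environments that have a safe policy.

The probability of a trajectory is a known polynomial in the policy times a product of entries of $\theta$. The safe set is open, so it contains a policy that uses every action. Each $\theta_j$ is a smooth function of that policy's trajectory law. Hence Assumption 2 holds. Condition (R3) also holds, because the Fisher matrix has one nonsingular block for each triple that the policy visits.

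In terms of occupancy measures, $\Pi$ is a linear program [23]. If its solution is unique and nondegenerate, the optimal basis is locally constant, which gives (R1) and (R2). Uniqueness holds for almost all mean rewards. For almost all $\mu$, no point of a face of the occupancy polytope has more tight safety constraints than the dimension of that face, which gives nondegeneracy.

Let $q_j$ be the optimal occupancy measure. Let $B_{ij}$ be the contribution of a transition from $j$ to $s_i$, plus the expected remaining contribution from the next state under the optimal policy. For a perturbation $u=(u_j)$ of the laws,
$$\dot g_i^\top u=\sum_jq_j\langle u_j,B_{ij}\rangle,\qquad u^\top Fu=\sum_jq_j\sum_o\frac{u_j(o)^2}{\theta_j(o)} .$$
Therefore $\sigma_i^2=\sum_jq_j\operatorname{Var}_{\theta_j}(B_{ij})$.

If some policy meets all constraints with margin $\gamma$, concavity of $V$ gives $\sum_i\kappa_i\le1/\gamma$. At every regular environment, Algorithm 2 then has finite handicap and
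$$R_T\le\big(\sqrt2/\gamma+o(1)\big)\sqrt{T\log T}.$$
The leading term holds for any number of states, actions and steps, and the algorithm does not know $\gamma$.

### B. Example 2: Randomizing between machines

With one state and one step, we recover the machines of [8], with the requirement now placed on the randomized choice. Suppose the optimum mixes two machines with safety levels $\mu_1<\mu<\mu_2$ and mean rewards $r_1>r_2$. Then
$$\kappa=\frac{r_1-r_2}{\mu_2-\mu_1},\qquad\sigma^2=\mu(1-\mu)-(\mu-\mu_1)(\mu_2-\mu).$$
For $\mu=0.9$, $(\mu_1,r_1)=(0.8,0.9)$ and $(\mu_2,r_2)=(0.95,0.6)$, we get $\kappa=2$ and $\sigma^2=0.085$. Finite handicap costs about $1.65\sqrt{T\log T}$. A handicap of order $\sqrt T$ lowers the constant only to about $1.17$.

### C. Example 3: Continuous controls

Let $\mathcal X$ be a convex body. Let the reward and safety bits be independent, with log-odds that are unknown affine functions of $x$. Assumption 2 holds, and the Fisher matrix always has rank two. At a regular environment with a binding constraint, $\sigma^2=\mu(1-\mu)$. The price of finite handicap is then $\kappa\sqrt{8\mu(1-\mu)\,T\log T}$ in every dimension, with no randomization.

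## VIII. Conclusions

Under Assumption 1, finite handicap forces a permanent loss of reward exactly when the model has a trap. In smooth models identified by their safe decisions, the loss vanishes over time. Its exact rate depends on the multipliers of the constraints and on the noise at the optimal decision. One-sided sequential tests attain this rate when their thresholds grow with time.

The results are asymptotic, and the lower-order terms depend on the size of the model. We make no claim of computational efficiency. When $\Gamma=0$, for instance when no constraint binds, Theorem 2 shows that finite handicap costs $o(\sqrt{T\log T})$ but does not give the exact order.
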